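# Optimal Slow Features from d + 2 Generic Mixtures of Lipschitz Images of a Compact d-Dimensional Configuration Space

Claude

*Autonomous unpublished manuscript*

Franzius, Sprekeler and Wiskott (2007) showed that the optimal functions of Slow Feature Analysis (SFA) are eigenfunctions of a differential operator, provided that images and configurations correspond one-to-one and the function space is unrestricted. We determine how many generic input channels are needed when that correspondence is allowed to fail. Let the images be a Lipschitz function on a compact $d$-dimensional configuration space, explored with finite mean square speed. For almost every choice of $d+2$ linear mixtures of the pixels, polynomial SFA attains, in the limit of high degree, the same slowness as on the full images. For regular movement statistics and a bi-Lipschitz image map, its outputs approach the predicted eigenfunctions. Embedding theorems require $2d+1$ mixtures, while with $d+1$ there are smooth image maps for which every choice fails. The result follows from a projection theorem for signals in arbitrary compact sets of zero Riesz capacity. For smooth embeddings with regular statistics and Lipschitz eigenfunctions, we also find the worst-case error of functions of bounded steepness.

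## 1 Introduction

An animal that estimates its position and head direction from vision has to cope with places that look alike. The fewer sensory channels it uses, the more such ambiguities arise. It is therefore natural to ask how much ambiguity a learning rule can tolerate.

Franzius et al. (2007) modeled place cells, head-direction cells and spatial view cells with *Slow Feature Analysis* (SFA; Wiskott and Sejnowski, 2002). Their main mathematical result, Theorem 5 of their paper, identifies the slowest functions with the lowest nonconstant eigenfunctions of an operator $\mathcal D$ on the animal's configuration space. To apply it to images, they assume that each image determines the configuration and that all sufficiently regular functions are available. For $d$ degrees of freedom, generic linear mixtures of a smooth embedding are guaranteed to be one-to-one only from $2d+1$ channels on (Whitney, 1936).

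We show here that the threshold for SFA is $d+2$. For a Lipschitz image map on a compact configuration space, almost every choice of $d+2$ mixtures preserves every output that polynomial SFA can approximate from the full images. The movement needs only a finite mean square speed, and neither the images nor the mixtures need to be one-to-one. The underlying theorem does not even require a manifold. The number $d+2$ cannot be lowered in general.

Section 2 states the learning task. Section 3 contains the projection theorem, and section 4 its consequences and their sharpness. Earlier work is discussed in section 5, and all proofs are in the appendix. Technical sections carry a star.

## 2 Slow Feature Analysis

An *input signal* is a random absolutely continuous path $\mathbf x(t)$, $0\le t\le T$, in a compact set $M\subset\mathbb R^I$, with $\langle|\dot{\mathbf x}|^2\rangle<\infty$. Brackets denote the average over time and realizations. Stationarity is allowed but not required.

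**Optimization problem:** *In a given function space, choose $g_1,\dots,g_J$ successively so that each output $y_j=g_j(\mathbf x)$ minimizes*

$$\Delta(y_j):=\langle\dot y_j^2\rangle \tag{1}$$

*subject to*

$$\langle y_j\rangle=0,\qquad\langle y_j^2\rangle=1,\qquad\langle y_iy_j\rangle=0\quad(i<j). \tag{2}$$

*Polynomial SFA of degree $n$* is this problem for the polynomials of degree at most $n$. It is a finite-dimensional eigenvalue problem (Wiskott and Sejnowski, 2002).

A *configuration space* $V$ is the compact closure of a connected Lipschitz domain in a smooth $d$-dimensional submanifold of some $\mathbb R^N$, with $d\ge1$. Its boundary may be empty. A *movement* $\mathbf s(t)$ is an input signal in $V$. We call it *regular* if $\mathbf s$ has a density $p$, and both $p$ and the tangential eigenvalues of $\mathbf K(\mathbf s)=\langle\dot{\mathbf s}\dot{\mathbf s}^T\mid\mathbf s\rangle$ lie between positive constants. The operator of Franzius et al. (2007) is then

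$$\mathcal D=-\frac1p\nabla\cdot p\mathbf K\nabla,\qquad\mathbf n^T\mathbf K\nabla g=0\ \text{ on }\partial V, \tag{3}$$

understood in the weak sense.

## 3 Theoretical methods

### 3.1 The attainable outputs*

The absolutely continuous scalar signals with finite norm

$$\|y\|^2:=\langle y^2\rangle+\Delta(y)$$

form a Hilbert space. Let $\mathcal H(\mathbf x)$ be the closure in this space of the polynomials in $\mathbf x$. It contains all Lipschitz functions of $\mathbf x$ (section 6.1). When discussing spectra we exclude the trivial case in which it is finite-dimensional.

The form $\Delta$ is closed on $\mathcal H(\mathbf x)$, so it defines a self-adjoint operator $\mathcal D_{\mathbf x}$ on the square integrable functions of $\mathbf x$. Put

$$\Delta_j:=\inf_Y\ \max\{\Delta(y):y\in Y,\ \langle y^2\rangle=1\}, \tag{4}$$

where $Y$ runs over the $j$-dimensional spaces of zero-mean elements of $\mathcal H(\mathbf x)$. If the spectrum is discrete, these are the eigenvalues that remain after the constant function is removed. For a regular movement, $\mathcal H(\mathbf s)$ is the Sobolev space $H^1(V)$ with an equivalent norm, $\mathcal D_{\mathbf s}=\mathcal D$, and the spectrum is discrete by Rellich's theorem.

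Suppose the learner receives only a signal $\mathbf w$ computed from $\mathbf x$. The following form of the classical Rayleigh–Ritz principle says when nothing is lost.

**Theorem 1** *Let $\mathbf w$ be a Lipschitz function of $\mathbf x$, and let $y_j^{(n)}$ be the outputs of polynomial SFA of degree $n$ on $\mathbf w$. If $\mathcal H(\mathbf w)=\mathcal H(\mathbf x)$, then $\Delta(y_j^{(n)})\to\Delta_j$ for all $j$.*

*If $\mathcal D_{\mathbf x}$ has discrete spectrum, these two conditions are equivalent. They then imply that every sequence of degrees tending to infinity has a subsequence along which the $y_j^{(n)}$ converge in norm to orthonormal eigenfunctions with eigenvalues $\Delta_j$.*

Subsequences are needed because of signs and multiple eigenvalues. Convergence to the eigenfunctions is always meant in this sense.

A one-to-one correspondence alone does not give equality of the spaces. Take $V=[0,1]$ with constant $p$ and $\mathbf K$, and let $w(s)$ be strictly increasing and Lipschitz, with $w'=0$ on a Cantor set of positive length. Every element of $\mathcal H(w)$ has zero derivative almost everywhere on that set. The slowest eigenfunction $\cos\pi s$ does not.

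### 3.2 A projection theorem*

A compact set $M$ has *zero $\alpha$-capacity* if every probability measure $\nu$ on $M$ satisfies

$$\iint|z-z'|^{-\alpha}\,d\nu(z)\,d\nu(z')=\infty .$$

For $\alpha>0$ this holds whenever $M$ has finite $\alpha$-dimensional Hausdorff measure (Mattila, 1995, Theorem 8.7). In particular, it holds when $M$ has Hausdorff dimension below $\alpha$. Our central result is

**Theorem 2** *Let $m\ge3$, and let $\mathbf x$ be any input signal in a compact set $M\subset\mathbb R^I$ of zero $(m-2)$-capacity. Let $\phi:M\to\mathbb R^m$ be Lipschitz. Then for Lebesgue almost every $A\in\mathbb R^{m\times I}$,*

$$\mathcal H\big(\phi(\mathbf x)+A\mathbf x\big)=\mathcal H(\mathbf x).$$

The choice $\phi=0$ describes random mixtures, and a general $\phi$ describes perturbations of a given sensor. The exceptional matrices may depend on the signal.

The proof has two parts. First, distinct pieces of $M$ that overlap in the channels can be separated at an arbitrarily small cost in slowness. Second, every Lipschitz function on $M$ can be approximated, with bounded $\Delta$-value, by functions that depend locally on the channels alone. The second part cannot use tangent planes, since $M$ need not have any. It rests on a counting inequality for paths (Lemma 5).

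## 4 Results

### 4.1 Sufficiency of d + 2 channels

Applying Theorem 2 to the set of images, or to the configuration space itself, gives

**Theorem 3** *Let $\mathbf s$ be a movement in a $d$-dimensional configuration space $V\subset\mathbb R^N$, and let $m\ge d+2$.*

*(a) For every Lipschitz image map $\mathbf x:V\to\mathbb R^I$ and almost every $A\in\mathbb R^{m\times I}$, we have $\mathcal H(A\mathbf x)=\mathcal H(\mathbf x)$.*

*(b) If in addition the movement is regular and the image map is bi-Lipschitz, then for these $A$ polynomial SFA on $A\mathbf x$ converges to the eigenfunctions of (3).*

*(c) If the movement is regular and $\phi:V\to\mathbb R^m$ is any Lipschitz map, the same convergence holds for the input $\phi(\mathbf s)+A\mathbf s$, for almost every $A\in\mathbb R^{m\times N}$.*

### 4.2 Sharpness and the cost of ambiguities

Ambiguities are resolved by steep functions. To quantify this, fix $J$ and let

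$$e(L):=\inf\sum_{j=1}^J\big(\Delta(y_j)-\Delta_j\big),$$

where the infimum runs over outputs $y_j=g_j(A\mathbf x)$ that satisfy (2) and have $L$-Lipschitz $g_j$. Define

$$\omega(L):=\begin{cases}1,&m\le d+1,\\ 1/\log L,&m=d+2,\\ L^{d+2-m},&m\ge d+3.\end{cases}$$

By a smooth embedding of $V$ we mean a smooth embedding of a neighborhood of $V$ in its manifold.

**Theorem 4** *Let the movement be regular and let the eigenfunctions of (3) be Lipschitz.*

*(a) Let $\mathbf x$ be a smooth embedding and $m\ge d+2$. For almost every $A\in\mathbb R^{m\times I}$ there is a $C$ such that $e(L)\le C\omega(L)$ for all large $L$. If $m>2d$, then $e(L)=0$ for all large $L$.*

*(b) Let $m\le2d$ and $I\ge2d+1$. There is a nonempty $C^1$-open set of smooth embeddings $\mathbf x:V\to\mathbb R^I$ with the following property. For every $A\in\mathbb R^{m\times I}$ there is a $c>0$ such that $e(L)\ge c\,\omega(L)$ for all large $L$.*

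Polynomials are Lipschitz on compact sets. Part (b) with $m=d+1$ therefore shows that $d+2$ is optimal in Theorem 3 for every configuration space that carries such a movement.

The capacity condition in Theorem 2 implies that $M$ has Hausdorff dimension at most $m-2$. For $m\ge4$ it cannot be weakened to this inequality.

**Theorem 5** *For every $m\ge4$ there is an input signal in a compact set $M\subset\mathbb R^{m+1}$ of Hausdorff dimension $m-2$ such that $\mathcal H(A\mathbf x)\ne\mathcal H(\mathbf x)$ for a nonempty open set of matrices $A\in\mathbb R^{m\times(m+1)}$.*

### 4.3 Open field

In a rectangular open field, two coordinates and the head direction give $d=3$. For homogeneous movement statistics with diagonal $\mathbf K$, the eigenfunctions are products of cosines of position with harmonics of head direction (Franzius et al., 2007). They are Lipschitz, so for images that form a smooth embedding we obtain:

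| Channels | Excess slowness $e(L)$ |
|---|---|
| at most 4 | bounded away from zero for every $A$, for some image maps |
| 5 | $O(1/\log L)$ for almost every $A$, sharp for some image maps |
| 6 | $O(1/L)$ for almost every $A$, sharp for some image maps |
| at least 7 | zero for large $L$, for almost every $A$ |

In this idealization, five random mixtures of the pixels suffice to learn the representation from which the model of Franzius et al. builds its place cells and head-direction cells.

## 5 Discussion

For a smooth image map, the configurations that $m$ generic channels confuse with others form a set of codimension at least $m-d$. In codimension one, a smooth output is forced to agree on two sheets, and this raises the $\Delta$-values. From codimension two on, the constraint disappears in the limit. Theorem 2 shows that the same count is correct for irregular sets, singular movement statistics, and ambiguities at all scales.

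### Related work

The eigenfunction theory was developed by Wiskott (2003) and Franzius et al. (2007). Sprekeler et al. (2014) extended it to invertible nonlinear mixtures of independent sources. Recent identifiability theorems for related objectives optimize over measurable functions of the latent state (Klindt et al., 2026), or assume almost surely injective observations with a measurable inverse (Nicollier et al., 2026). Their objectives use a finite time lag and need no control of the output's derivative.

Generic projections are one-to-one when $m$ exceeds twice the dimension of a manifold, or twice the upper box dimension of a compact set (Whitney, 1936; Sauer et al., 1991). The closest results below that threshold are those of Barański et al. (2020, 2023). When $m$ exceeds the Hausdorff dimension of a compact set, they obtain injectivity on a subset of full measure, with a continuous inverse. Under bounds on the box or Assouad dimension the inverse is pointwise Hölder. We borrow their formulation with $\phi+A$. Their conclusions do not imply ours: they hold for $d+1$ channels, where SFA can fail by Theorem 4(b). Theorem 2 supplies approximation of the inverse together with its time derivative.

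It is classical that smooth sets of codimension two are negligible for $H^1$. Lu (2019) and Bungert and Slepčev (2025) use this fact for Laplacians on given glued or intersecting smooth manifolds. Fornasier et al. (2022) give density criteria for algebras of Lipschitz functions that separate points, which ours need not do.

Several tools in the appendix are known. Averaging potentials over projections goes back to Kaufman (1968). Lemma 1 is the construction behind Evans potentials (Landkof, 1972). Defining a function as an infimum of path integrals is standard in the theory of upper gradients (Heinonen and Koskela, 1998). Theorem 4 combines Whitney's secant map, Lipschitz truncation and the usual capacity estimate for a ball.

### Future perspectives

Our results concern exact averages, noiseless channels and growing function spaces. They do not cover estimation from finite samples or a hierarchical network of fixed size. The logarithmic rate suggests that more than $d+2$ channels will be preferable in practice. It would also be interesting to replace mixtures by individual pixels.

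### Conclusion

The eigenfunction description of SFA does not require one-to-one input. For Lipschitz images of a compact $d$-dimensional configuration space, $d+2$ generic mixtures preserve all attainable outputs, and no smaller number does so in general.

## 6 Appendix*

Constants $c,C>0$ may change from line to line. Balls $B(z,r)$ are open, and $|\cdot|$ also denotes the length of a subset of $\mathbb R$. We use Vitali's lemma: a finite family of balls has a disjoint subfamily whose threefold enlargements cover its union.

### 6.1 Auxiliary results

Let $\operatorname{lip}u(z):=\limsup_{z'\to z}|u(z')-u(z)|/|z'-z|$, with value zero at isolated points. Define a finite measure on $M$ by $\mu(B):=\langle(1+|\dot{\mathbf x}|^2)1_B(\mathbf x)\rangle$. For Lipschitz $u$ we have $|\frac d{dt}u(\mathbf x)|\le\operatorname{lip}u(\mathbf x)\,|\dot{\mathbf x}|$ almost everywhere, so

$$\|u(\mathbf x)\|^2\le\int\big(u^2+(\operatorname{lip}u)^2\big)\,d\mu. \tag{5}$$

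Weak compactness in Hilbert space gives the following principle for any input signal $\mathbf w$.

**(W)** If a norm-bounded sequence in $\mathcal H(\mathbf w)$ converges in mean square, its limit lies in $\mathcal H(\mathbf w)$.

A Lipschitz function can be extended to the whole space, mollified, and then approximated by polynomials in $C^1$ on a ball. By (W), $\mathcal H(\mathbf w)$ thus contains all Lipschitz functions of $\mathbf w$. In particular, $\mathcal H(\mathbf w)\subset\mathcal H(\mathbf x)$ if $\mathbf w$ is a Lipschitz function of $\mathbf x$.

For the rest of this subsection assume the hypotheses of Theorem 2. It suffices to let $A$ be uniformly distributed in an arbitrary cube of matrices. Choose $\Lambda$ so that

$$\Phi z:=(\phi(z)+Az)/\Lambda$$

is 1-Lipschitz on $M$ for every $A$ in the cube. For $z\ne z'$, let $l$ be the first index maximizing $|z_l-z'_l|$, and let $b$ be the $l$-th column of $A$. Then

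$$\Phi z-\Phi z'=\tau\,(b-\beta),\qquad c|z-z'|\le|\tau|\le C|z-z'|, \tag{6}$$

where $\tau=(z_l-z'_l)/\Lambda$ and $\beta$ depends only on $z$, $z'$ and the other columns. Since $b$ is independent of those columns and has a bounded density,

$$\mathbb P(|\Phi z-\Phi z'|\le r)\le\frac{Cr^m}{|z-z'|^m},\qquad\mathbb E|\Phi z-\Phi z'|^{2-m}\le C|z-z'|^{2-m}. \tag{7}$$

For a measure $\nu$ on any Euclidean space write

$$U^\nu(z):=\int|z-z'|^{2-m}d\nu(z'),\qquad G^\nu(z):=\int|z-z'|^{1-m}d\nu(z').$$

**Lemma 1** *For every nonempty compact $E\subset M$ and every $n$ there is a finitely supported probability measure $\nu$ on $E$ with $U^\nu>n$ on $E$.*

*Proof.* Otherwise we can choose $z_1,z_2,\ldots\in E$ successively with $\sum_{i\le k}|z_{k+1}-z_i|^{2-m}\le nk$. Then $k^{-2}\sum_{i\ne j\le k}|z_i-z_j|^{2-m}\le n$. A weak limit $\nu$ of the empirical measures satisfies $\iint\min(a,|z-z'|^{2-m})\,d\nu\,d\nu\le n$ for every $a$, because the diagonal contributes only $a/k$. Letting $a\to\infty$ contradicts zero capacity. ∎

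**Lemma 2** *Let $\nu$ be a finitely supported measure on $\mathbb R^m$, let $a>0$, and let $S=\{U^\nu\le a\}$. Then*

$$\int_SG^\nu(b)^2\,db\le C_m\,a\,\nu(\mathbb R^m).$$

*Proof.* The left side equals $\iint k(\beta,\beta')\,d\nu(\beta)\,d\nu(\beta')$, where

$$k(\beta,\beta')=\int_S|b-\beta|^{1-m}|b-\beta'|^{1-m}db.$$

The set $S$ is closed and nonempty. For an atom $\beta$, let $\beta^*$ be a nearest point of $S$ and put $\delta=|\beta-\beta^*|>0$.

If $|\beta-\beta'|\ge\delta/2$, then $|\beta^*-\beta'|\le3|\beta-\beta'|$. The integral over all of $\mathbb R^m$ converges since $m\ge3$, and scaling gives $k\le C|\beta-\beta'|^{2-m}$.

If $|\beta-\beta'|<\delta/2$, then $|\beta^*-\beta'|\le3\delta/2$. On $S$ we have $|b-\beta'|\ge|b-\beta|/2\ge\delta/2$, so $k\le C\delta^{2-m}$.

In both cases $k\le C|\beta^*-\beta'|^{2-m}$. Integrating in $\beta'$ gives at most $CU^\nu(\beta^*)\le Ca$. ∎

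**Lemma 3** *For almost every $A$ the following holds. For all disjoint compact $E,F\subset M$ there are Lipschitz functions $\psi_n:\mathbb R^m\to[0,1]$, equal to 1 on $\Phi(E)$, with*

$$\int_F\big(\psi_n^2+(\operatorname{lip}\psi_n)^2\big)(\Phi z)\,d\mu(z)\to0. \tag{8}$$

*Moreover, $\Phi^{-1}(\Phi z)=\{z\}$ for $\mu$-almost every $z$.*

*Proof.* Fix nonempty $E,F$, take $\nu$ from Lemma 1, and put

$$W=U^{\Phi_*\nu},\qquad\psi_n=\min(1,W/n).$$

The function $\psi_n$ is Lipschitz, being constant near the finitely many poles. It equals 1 on $\Phi(E)$ because $\Phi$ is 1-Lipschitz. Also

$$\operatorname{lip}\psi_n\le(m-2)\,n^{-1}G^{\Phi_*\nu}\,1_{\{W\le n\}}.$$

Fix $z\in F$. By (7), $\mathbb E\psi_n(\Phi z)^2\le\mathbb EW(\Phi z)/n\le C/n$.

For the gradient, split $\nu=\sum_{l=1}^I\nu_l$ according to the index $l$ that (6) assigns to $(z,z')$. Fix $l$, condition on all columns other than $b$, and let $\tilde\nu$ be the image of $\nu_l$ under $z'\mapsto\beta$. Since $E$ and $F$ have positive distance, $|\tau|$ is bounded above and below. Hence $G^{\Phi_*\nu_l}(\Phi z)\le CG^{\tilde\nu}(b)$, and $W(\Phi z)\le n$ implies $U^{\tilde\nu}(b)\le Cn$. Lemma 2 gives

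$$\mathbb E\big[G^{\Phi_*\nu_l}(\Phi z)^2\,1_{\{W(\Phi z)\le n\}}\big]\le Cn.$$

Summing over $l$, we find that the integral in (8) has expectation at most $C/n$. It therefore tends to zero almost surely along $n=2^k$.

Apply this to the countably many disjoint pairs whose members are finite unions of closed rational balls intersected with $M$. Every disjoint compact pair is contained in one of them, which proves the first claim.

If $\Phi z=\Phi z'$ with $z\ne z'$, then $z\in F\cap\Phi^{-1}(\Phi E)$ for one of these pairs. That set is $\mu$-null by (8). ∎

**Lemma 4** *Put $\kappa=m-3/2$. For every $\varepsilon>0$ there is a finite cover of $M$ by balls $B(z_j,r_j)$, with $z_j\in M$ and $r_j<\varepsilon$, such that*

$$\sum_j\mu\big(B(z_j,Rr_j)\big)\le CR^\kappa\qquad\text{for all }R\ge1. \tag{9}$$

*The cover does not depend on $A$, and $C$ does not depend on $\varepsilon$.*

*Proof.* By Lemma 1 choose probability measures $\nu_k$ with $U^{\nu_k}>4^k$ on $M$. The finite measure $\sigma=\mu+\sum_{k\ge1}2^{-k}\nu_k$ has infinite potential everywhere on $M$. As $\kappa>m-2$, the ratio

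$$\eta_z(r)=r^{-\kappa}\sigma(B(z,r))\le\sigma(M)r^{-\kappa}$$

is unbounded for each $z\in M$.

Choose $r_0$ with $\eta_z(r_0)>2\sigma(M)(\varepsilon/3)^{-\kappa}$. Then choose $r(z)\ge r_0$ at which $\eta_z$ is at least half its supremum over $[r_0,\infty)$. It follows that $r(z)<\varepsilon/3$ and that $\eta_z(r)\le2\eta_z(r(z))$ for all $r\ge r(z)$.

By compactness and Vitali's lemma there are finitely many disjoint balls $B(z_j,r(z_j))$ whose enlargements to radius $r_j=3r(z_j)$ cover $M$. The sum in (9) is at most

$$2(3R)^\kappa\sum_j\sigma\big(B(z_j,r(z_j))\big)\le2(3R)^\kappa\sigma(M).\qquad∎$$

The last lemma is deterministic. It modifies the height function on $\mathbb R^m\times\mathbb R$ so that it becomes independent of height in prescribed cylinders.

**Lemma 5** *Let finitely many points $(w_j,h_j)\in\mathbb R^m\times\mathbb R$ and radii $0<r_j<\varepsilon$ be given. Put $\Gamma_j=(h_j-r_j,h_j+r_j)$, $Q_j=B(w_j,r_j)\times\Gamma_j$, and*

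$$N_k(w,h)=\#\big\{j:|w-w_j|\le2r_j,\ (2^k-1)r_j\le|h-h_j|\le(2^{k+1}-1)r_j\big\},$$

$$\rho=144\sum_{k\ge0}(k+1)^2\min(2^k,N_k).$$

*There is a locally Lipschitz function $\Theta$ on $\mathbb R^m\times\mathbb R$ such that*

*(i) $\Theta$ is independent of $h$ on each $Q_j$;*

*(ii) $|\Theta(w',h')-\Theta(w,h)|\le|h'-h|+|w'-w|\sup_{[w,w']\times\{h\}}\rho$;*

*(iii) $|\Theta(w,h)-h|\le\big|\bigcup\{\Gamma_j:|w_j-w|<2\varepsilon\}\big|$.*

*Proof.* On a bounded set only finitely many $N_k$ are nonzero. Thus $\rho$ is locally bounded and upper semicontinuous.

Consider paths made of finitely many horizontal segments ($h$ constant) and vertical segments ($w$ constant). A horizontal segment costs the integral of $\rho$ along it. A vertical segment costs the length of its part outside $\bigcup Q_j$. Define

$$\Theta(w,h)=\inf\{\text{final height}+\text{cost}\},$$

the infimum being over paths that start at $(w,h)$. The constant path gives $\Theta\le h$.

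For a given path, let $\Gamma$ be the union of those $\Gamma_j$ for which the path meets $Q_j$. Heights outside $\Gamma$ are crossed at full cost, so

$$\text{final height}+\text{vertical cost}\ge h-|\Gamma|. \tag{10}$$

Hence $\Theta$ is finite. Concatenating paths gives (i), (ii) and the local Lipschitz property.

Let $\ell$ be the horizontal length of the path. If $\ell<\varepsilon$, every cylinder it meets has $|w_j-w|<2\varepsilon$. By (10), part (iii) therefore follows once we prove

$$|\Gamma|\le\text{horizontal cost}\qquad\text{whenever }\ell\ge\varepsilon. \tag{11}$$

Parametrize the horizontal segments by arc length as $(w(\xi),h(\xi))$, $0\le\xi\le\ell$. By Vitali's lemma, select disjoint intervals among the $\Gamma_j$ that form $\Gamma$, such that $|\Gamma|\le6\sum r_j$. From now on $j$ runs over the selected indices.

Let $Z_k=\{\xi:N_k(w(\xi),h(\xi))\ge2^k\}$. Call $j$ *$k$-heavy* if

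$$\big|\{\xi\in Z_k:|h(\xi)-h_j|<2^{k+1}r_j\}\big|\ge\frac{r_j}{4(k+1)^2}, \tag{12}$$

and *light* if it is not $k$-heavy for any $k$.

For fixed $k$, apply Vitali's lemma to the intervals of radius $2^{k+1}r_j$ about the $k$-heavy $h_j$. Write $\sum'$ for the sum over the resulting subfamily. Its sets in (12) are disjoint subsets of $Z_k$. Since the $\Gamma_j$ are disjoint as well,

$$\sum_{k\text{-heavy}}2r_j\le3\cdot2^{k+2}\,{\sum}'r_j\le48(k+1)^2\,2^k|Z_k|. \tag{13}$$

For a light $j$, choose an interval $\Xi_j\subset[0,\ell]$ of length $r_j$ that contains a parameter at which the path meets $Q_j$. On $\Xi_j$ we have $|w(\xi)-w_j|\le2r_j$. So for almost every $\xi\in\Xi_j$, the index $j$ is counted by some $N_k$, say for $k=k(\xi)$. By lightness, the set of $\xi\in\Xi_j$ with $\xi\in Z_{k(\xi)}$ has length at most $\sum_kr_j/(4(k+1)^2)<r_j/2$. Therefore

$$\sum_{\text{light}}r_j\le2\sum_k\int_{[0,\ell]\setminus Z_k}N_k\,d\xi. \tag{14}$$

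Together, (13) and (14) give

$$\sum r_j\le24\sum_k(k+1)^2\int_0^\ell\min(2^k,N_k)\,d\xi .$$

Multiplying by 6 proves (11). ∎

### 6.2 Proofs of Theorems

**Proof of Theorem 1**

The value $\Delta(y_j^{(n)})$ is given by (4) with $Y$ restricted to polynomials in $\mathbf w$ of degree at most $n$. It is thus nonincreasing in $n$ and at least $\Delta_j$. If $\mathcal H(\mathbf w)=\mathcal H(\mathbf x)$, a basis of any $Y$ in (4) can be approximated by zero-mean polynomials in $\mathbf w$. Hence the limit is $\Delta_j$.

Now assume only this convergence and a discrete spectrum. Norm-bounded sets are then relatively compact in mean square. Along a diagonal subsequence, the $y_j^{(n)}$ converge weakly and in mean square to orthonormal zero-mean $y_j\in\mathcal H(\mathbf w)$ with $\Delta(y_j)\le\Delta_j$.

By induction on $j$ and Rayleigh's principle, equality holds and $y_j$ is an eigenfunction with eigenvalue $\Delta_j$. The norms converge, so the convergence is strong. Together with the constant, the $y_j$ exhaust every eigenspace. They therefore span a dense subspace of $\mathcal H(\mathbf x)$, and $\mathcal H(\mathbf w)=\mathcal H(\mathbf x)$. ∎

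**Proof of Theorem 2**

There are countably many monomials, so it suffices to fix a 1-Lipschitz $f:M\to\mathbb R$ and show that $f(\mathbf x)\in\mathcal H(\Phi\mathbf x)$ almost surely.

For $\varepsilon=1,\frac12,\frac13,\dots$ take the cover of Lemma 4. Apply Lemma 5 with $w_j=\Phi z_j$ and $h_j=f(z_j)$, and set

$$u_\varepsilon(z)=\Theta(\Phi z,f(z)).$$

We verify the three requirements of (W).

*Bounded norm.* By (ii) and the upper semicontinuity of $\rho$,

$$\operatorname{lip}u_\varepsilon(z)\le1+\rho(\Phi z,f(z)).$$

If $k\ge1$ and $j$ is counted by $N_k(\Phi z,f(z))$, then $|z-z_j|\ge2^{k-1}r_j$ and $|\Phi z-\Phi z_j|\le2r_j$. Splitting into dyadic annuli and using (7) and (9), we get

$$\mathbb E\int N_k(\Phi z,f(z))\,d\mu\le C\sum_{i\ge k}2^{-im}\sum_j\mu\big(B(z_j,2^ir_j)\big)\le C2^{-3k/2}.$$

Since $\min(2^k,N_k)^2\le2^kN_k$, Minkowski's inequality gives

$$\Big(\mathbb E\int\rho(\Phi z,f(z))^2\,d\mu\Big)^{1/2}\le C+C\sum_{k\ge1}(k+1)^2\,2^{-k/4},$$

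uniformly in $\varepsilon$. By Fatou's lemma, for almost every $A$ the inner integral is bounded along a subsequence. By (iii) the $u_\varepsilon$ are uniformly bounded. So (5) bounds $\|u_\varepsilon(\mathbf x)\|$ along that subsequence. Fix such an $A$ that also satisfies Lemma 3.

*Convergence.* Suppose $\Phi^{-1}(\Phi z)=\{z\}$. By compactness, the points $z'\in M$ with $|\Phi z'-\Phi z|<2\varepsilon$ approach $z$ uniformly as $\varepsilon\to0$. The union in (iii) then shrinks to $f(z)$, so $u_\varepsilon(z)\to f(z)$. By Lemma 3 and dominated convergence, $u_\varepsilon(\mathbf x)\to f(\mathbf x)$ in mean square.

*Membership.* Fix $\varepsilon$. Every point $(\Phi z,f(z))$ lies in some $Q_j$, because $\Phi$ and $f$ are 1-Lipschitz.

For $w_0\in\Phi(M)$, let $O$ be the union of those $\Gamma_j$ with $w_0\in B(w_j,r_j)$. This open set contains $f(\Phi^{-1}w_0)$. By compactness there is a closed ball $B$ about $w_0$, contained in all these $B(w_j,r_j)$, such that $f(\Phi^{-1}B)\subset O$.

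Let $O_i$ be the finitely many components of $O$. By (i), $\Theta$ is independent of $h$ on $B\times O_i$. The sets $\Phi^{-1}B\cap f^{-1}O_i$ partition $\Phi^{-1}B$ into relatively open sets, so each of them is compact.

Take a Lipschitz partition of unity on $\Phi(M)$ supported in finitely many such balls. It expresses $u_\varepsilon$ as a finite sum of functions

$$v=(g\circ\Phi)\,1_E,$$

where $g$ is Lipschitz and supported in a ball $B$, and $\Phi^{-1}B$ is the disjoint union of compact sets $E$ and $F$.

Take $\psi_n$ from Lemma 3. The difference $(g\psi_n)\circ\Phi-v$ vanishes on the open set $M\setminus F$ and equals $(g\psi_n)\circ\Phi$ on the open set $M\setminus E$. It is therefore Lipschitz, and its norm tends to zero by (5), (8) and the product rule. Hence $v(\mathbf x)\in\mathcal H(\Phi\mathbf x)$, and so $u_\varepsilon(\mathbf x)\in\mathcal H(\Phi\mathbf x)$.

Principle (W) now gives $f(\mathbf x)\in\mathcal H(\Phi\mathbf x)$. ∎

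**Proof of Theorem 3**

The set $V$ and its Lipschitz images have finite $d$-dimensional Hausdorff measure, hence zero $(m-2)$-capacity. Part (a) is Theorem 2 with $M=\mathbf x(V)$ and $\phi=0$. In (b), each of $\mathbf x$ and $\mathbf s$ is a Lipschitz function of the other, so $\mathcal H(\mathbf x)=\mathcal H(\mathbf s)$ and Theorem 1 applies. For (c), use Theorem 2 with $M=V$, followed by Theorem 1. ∎

**Proof of Theorem 4**

*(a)* Put

$$\lambda(s)=\sup_{s'\ne s}\frac{|\mathbf x(s')-\mathbf x(s)|}{|A\mathbf x(s')-A\mathbf x(s)|}.$$

We first show that, for almost every $A$,

$$\operatorname{vol}\{\lambda>L\}\le CL^{d-m}\qquad(L\ge1). \tag{15}$$

Parametrize the secants as follows. Away from the diagonal use $\zeta=(s,s')$ and $\beta(\zeta)=\mathbf x(s')-\mathbf x(s)$. Near the diagonal write $s'=s+h\theta$ in a convex chart, with $|\theta|=1$, and use

$$\zeta=(s,\theta,h),\qquad\beta(\zeta)=\int_0^1D\mathbf x(s+\tau h\theta)\,\theta\,d\tau .$$

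Finitely many compact sets of parameters, in manifolds of dimension $2d$, represent all pairs in $V$. The maps $\beta$ are smooth and nowhere zero, so $(A,\zeta)\mapsto A\beta(\zeta)$ is a submersion. By the parametric transversality theorem (Hirsch, 1976, chapter 3), zero is a regular value of $A\beta$ for almost every $A$.

If $m>2d$, there are no zeros and $\lambda$ is bounded. Otherwise the zeros form a manifold of dimension $2d-m$. For large $L$, the inequality $\lambda(s)>L$ gives a parameter with base point $s$ and $|A\beta|\le C/L$. By regularity and compactness, this parameter lies within $C/L$ of a fixed compact part of the zero manifold. Thus $\{\lambda>L\}$ is covered by $CL^{2d-m}$ balls of radius $C/L$, which proves (15).

Let $f$ be the $j$-th normalized eigenfunction. On $\{\lambda\le L\}$ it is a $CL$-Lipschitz function of $A\mathbf x$. Extend that function to a $CL$-Lipschitz $g_L$ with $|g_L|\le\max|f|$. The error $v_L=g_L(A\mathbf x)-f$ satisfies

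$$|v_L|+|\nabla v_L|\le CL\,1_{\{\lambda>L\}}\quad\text{almost everywhere}.$$

If $m>2d$, it vanishes for large $L$. In general, (15) gives $\|v_L\|^2\le CL^{d+2-m}$.

For $m=d+2$ use instead the average of $g_2,g_4,\dots,g_{2^n}$, which is $C2^n$-Lipschitz. Its error $v$ satisfies $|v|+|\nabla v|\le Cn^{-1}\min(\lambda,2^n)$. By (15), $\int\min(\lambda,2^n)^2\le Cn$, so $\|v\|^2\le C/n$.

Do this for $j=1,\dots,J$, then center and orthonormalize. For large $L$ this changes the error bounds and the Lipschitz constants by bounded factors. The claim follows because, for normalized $y$,

$$\Delta(y)-\Delta_j=\Delta(y-f)-\Delta_j\langle(y-f)^2\rangle\le\|y-f\|^2 .$$

*(b)* By adding zero rows we may assume $d+1\le m\le2d$. Every $A$ is a square matrix times a matrix with orthonormal rows, so it suffices to treat the compact set $\mathcal A$ of the latter. Let $\mathcal U$ be the compact set of normalized eigenfunctions with eigenvalue $\Delta_1$.

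A *crossing* for $(A,f)\in\mathcal A\times\mathcal U$ is a pair of interior points $s,s'$ such that

- $A\mathbf x(s)=A\mathbf x(s')$ and $f(s)\ne f(s')$;
- $AD\mathbf x(s)$ and $AD\mathbf x(s')$ are injective, and their ranges span $\mathbb R^m$.

By the implicit function theorem, crossings persist under small changes of $(A,f)$ and $C^1$-small changes of $\mathbf x$.

For each $(A,f)$ choose linear maps $\alpha,\alpha':\mathbb R^d\to\mathbb R^I$ such that $A\alpha$ and $A\alpha'$ are injective with ranges spanning $\mathbb R^m$. Choose also interior open sets $O,O'$ on whose closures $f$ is positive and negative, respectively. These choices work on a neighborhood of $(A,f)$, so finitely many of them serve all of $\mathcal A\times\mathcal U$.

Pick pairwise disjoint closed coordinate balls, one in each of the finitely many sets $O,O'$. Let $\mathbf x_0$ be a smooth map that equals the corresponding $\alpha$ or $\alpha'$ on each ball. The centers provide a crossing for every $(A,f)$. By compactness, all maps $C^1$-close to $\mathbf x_0$ also have a crossing for every $(A,f)$. These maps include embeddings, since embeddings are dense for $I\ge2d+1$ (Whitney, 1936).

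Fix such an embedding, a pair $(A,f)$ and a crossing, and put $q=m-d$. Near the crossing, the solutions of $A\mathbf x(s)=A\mathbf x(s')$ form a manifold of dimension $d-q$ whose projections to both factors are immersions. Hence there are charts $\chi,\chi'$ on a product of unit balls $B^{d-q}\times B^q$, and a $\gamma>0$, such that

$$A\mathbf x(\chi(a,0))=A\mathbf x(\chi'(a,0)),\qquad|\tilde f(\chi(a,0))-\tilde f(\chi'(a,0))|\ge2\gamma$$

for all $a$ and all $\tilde f\in\mathcal U$ near $f$.

Let $y=g(A\mathbf x)$ with $g$ $L$-Lipschitz and $L$ large, and put $v=(y-\tilde f)\circ\chi-(y-\tilde f)\circ\chi'$. This function is $CL$-Lipschitz and $|v(a,0)|\ge2\gamma$. So $|v(a,b)|\ge\gamma$ for $|b|\le c/L$. For $|\theta|=1$ and $\frac12\le r<1$ it follows that

$$\gamma\le|v(a,r\theta)|+\int_{c/L}^1|\nabla v(a,\tau\theta)|\,d\tau .$$

Square, apply the Cauchy–Schwarz inequality with weight $\tau^{q-1}$, and integrate over $a$, $r$ and $\theta$. This gives

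$$\gamma^2\le C\Big(1+\int_{c/L}^1\tau^{1-q}d\tau\Big)\|v\|_{H^1}^2\le\frac{C\|y-\tilde f\|^2}{\omega(L)} .$$

By compactness of $\mathcal U$, we obtain $\operatorname{dist}(y,\mathcal U)^2\ge c\,\omega(L)$.

Finally, let $y_1,\dots,y_J$ be admissible for $e(L)$. Rotate them so that the form $\Delta$ is diagonal with increasing entries. This preserves $\sum\Delta(y_j)$ and leaves Lipschitz constants at most $\sqrt JL$. By (4), each $\Delta(y_j)\ge\Delta_j$. Expanding $y_1$ in eigenfunctions and using the gap above $\Delta_1$ gives

$$\Delta(y_1)-\Delta_1\ge c\operatorname{dist}(y_1,\mathcal U)^2\ge c\,\omega(L).\qquad∎$$

**Proof of Theorem 5**

Let $Y\subset[0,1]$ be the symmetric Cantor set with $2^n$ intervals of length $e^{-n^2}$ at stage $n$. It has Hausdorff dimension zero. Its natural probability measure $\nu$ has finite logarithmic energy, since $\sum n^22^{-n}<\infty$. A compactly supported planar measure of finite logarithmic energy is a bounded functional on $H^1$ (Landkof, 1972). Hence, for smooth $u$,

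$$\int|u(c,0)|\,d\nu(c)\le C\|u\|_{H^1([-3/2,3/2]^2)}. \tag{16}$$

With $Q=[-2,2]$, let $M\subset\mathbb R^{m+1}$ be the union over $c,c'\in Y$ of the cubes

$$P_c=\{(c,0)\}\times Q^2\times Q^{m-4}\times\{0\},\qquad P'_{c'}=Q^2\times\{(c',0)\}\times Q^{m-4}\times\{1\}.$$

This compact set has Hausdorff dimension $m-2$.

Choose one of the two families by a fair coin, and a cube in it according to $\nu$. Let $\mathbf x$ perform unit-speed billiard motion in that cube, with uniform initial position and direction. For polynomials $u$, the squared norm $\|u(\mathbf x)\|^2$ is then comparable to

$$\int\big(\|u\|^2_{H^1(P_c)}+\|u\|^2_{H^1(P'_c)}\big)\,d\nu(c).$$

Let $A_0$ delete the last coordinate. Given $c,c'\in Y$ and $r\in[-1,1]^{m-4}$, seek $z\in P_c$ with third block $r$, and $z'\in P'_{c'}$, such that $Az=Az'$. These are $m$ linear equations in $m$ unknowns. For $A=A_0$ they have the unique solution in which both points begin with $(c,0,c',0,r)$. For $A$ near $A_0$ the solution is still unique, is affine in $(c,c',r)$, and is close to this one. Define

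$$\Psi(u)=\iiint\big(u(z')-u(z)\big)\,d\nu(c)\,d\nu(c')\,dr,$$

omitting $r$ if $m=4$.

For fixed $c$, the point $z$ is the image of $(c',0,r)$ under an affine change of coordinates in $P_c$ that is close to the identity. The same holds for $z'$ and $(c,0,r)$ when $c'$ is fixed. Applying (16) for each $r$ and integrating gives $|\Psi(u)|\le C\|u(\mathbf x)\|$.

So $\Psi$ extends to a bounded functional on $\mathcal H(\mathbf x)$. It vanishes on all polynomials in $A\mathbf x$, but not on the last coordinate of $\mathbf x$. ∎

## References

Barański, K., Gutman, Y., and Śpiewak, A. (2020). A probabilistic Takens theorem. *Nonlinearity*, 33:4940–4966.

Barański, K., Gutman, Y., and Śpiewak, A. (2023). Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918.

Bungert, L. and Slepčev, D. (2025). Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.

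Fornasier, M., Savaré, G., and Sodini, G. E. (2022). Density of subalgebras of Lipschitz functions in metric Sobolev spaces and applications to Wasserstein Sobolev spaces. arXiv:2209.00974.

Franzius, M., Sprekeler, H., and Wiskott, L. (2007). Unsupervised learning of place cells, head-direction cells, and spatial-view cells with slow feature analysis on quasi-natural videos. Preprint, Humboldt-Universität zu Berlin.

Heinonen, J. and Koskela, P. (1998). Quasiconformal maps in metric spaces with controlled geometry. *Acta Mathematica*, 181:1–61.

Hirsch, M. W. (1976). *Differential Topology*. Springer.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, 15:153–155.

Klindt, D., LeCun, Y., and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.

Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Springer.

Lu, J. (2019). Graph approximations to the Laplacian spectra. arXiv:1910.09224.

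Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Nicollier, L., Meinhardt-Llopis, E., Pic, M., Musé, P., and Facciolo, G. (2026). Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656.

Sauer, T., Yorke, J. A., and Casdagli, M. (1991). Embedology. *Journal of Statistical Physics*, 65:579–616.

Sprekeler, H., Zito, T., and Wiskott, L. (2014). An extension of slow feature analysis for nonlinear blind source separation. *Journal of Machine Learning Research*, 15:921–947.

Whitney, H. (1936). Differentiable manifolds. *Annals of Mathematics*, 37:645–680.

Wiskott, L. (2003). Slow feature analysis: A theoretical analysis of optimal free responses. *Neural Computation*, 15(9):2147–2177.

Wiskott, L. and Sejnowski, T. (2002). Slow feature analysis: Unsupervised learning of invariances. *Neural Computation*, 14(4):715–770.
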